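# Optimality of sequential GEE with adaptive subject selection in Gaussian linear models of arbitrary cluster size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When subjects are measured many times, a sequential study may stop long before the within-subject covariance can be estimated. We ask whether generalized estimating equations (GEE) then still give a fixed-size confidence set with the fewest subjects. We consider a linear model with a fixed number of coefficients, an arbitrary pool of bounded covariate matrices and a small pilot sample. The errors are Gaussian, with a common covariance whose eigenvalues lie in a fixed interval. The cluster size is unrestricted. We prove that every procedure that selects subjects, stops and estimates within a budget of $n$ subjects is asymptotically matched by one cross-fitted GEE procedure. The match holds in coverage and expected sample size, at every covariance matrix simultaneously. In this comparison, the competitor is averaged over a root-$n$ neighbourhood of the coefficients and its error covariance is increased by $n^{-1/2}I$. Under any prior, a posterior mean of the covariance is an optimal working covariance in the same sense, whether or not it is consistent. For one coefficient and replicable subject types, we find the selection rule that maximizes expected information. The plug-in D-criterion needs at most twice as many subjects to collect this information, and the factor two is sharp.

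**Keywords:** Adaptive design; Complete class; Cross-fitting; Generalized estimating equations; Stopping time.

## 1. Introduction

Monitoring devices and long follow-up periods produce many correlated responses from each subject. The GEE method of Liang and Zeger (1986) analyses such data by weighting each subject with the inverse of a working covariance. Chen, Wang and Chang (2019) combined GEE with the fixed-size confidence sets of Chow and Robbins (1965). They recruit subjects from a pool by a D-criterion that contains an estimated correlation matrix, select variables, and stop when a sandwich ellipsoid is small enough. Their efficiency theorem keeps the cluster size fixed and assumes that the information stabilizes. It compares the stopping time with the sample size that the same estimator would need. It leaves open whether some other method could use fewer subjects.

For a fixed cluster size and random sampling, weighting by the inverse of the true covariance is efficient (Chamberlain, 1987), and a consistent estimate may replace that covariance (Balan and Schiopu-Kratina, 2005). Xie and Yang (2003) prove asymptotic normality for large clusters. Bai, Choi and Liao (2021) obtain feasible generalized least squares under structural conditions that make a large covariance matrix estimable. Young and Shah (2024) allow misspecification and find the best weights within a given class. Optimality results for sequential designs likewise rest on consistent estimates of the quantities in the design criterion (Chaudhuri and Mykland, 1993; Pronzato and Wang, 2021).

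Consistency can fail once the cluster size is comparable to the number of subjects (Ledoit and Péché, 2011). The known-covariance bound need not then be attainable. It is also no longer clear that a weighted linear equation is the right estimator, since likelihood and Bayes methods use each residual nonlinearly. Subject selection adds a further difficulty. A subject is chosen with what is known about the covariance at recruitment, but is analysed with what is known at the end.

We resolve these questions for Gaussian linear models under Conditions (C1)–(C3) below, which restrict neither the cluster size nor the pattern of the covariance. The main result, Theorem 2, is an asymptotic complete class theorem. Up to a local perturbation of the parameters, nothing is lost by using only GEE procedures whose recruitment and stopping ignore the signs of the residuals. The main step shows that, for every prior, the Bayes score of a subject is close to a GEE score:
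$$
X_i^TE(\Sigma^{-1}\mid\text{all errors})\,e_i\ \approx\ X_i^T\{E(\Sigma\mid\text{other subjects' errors})\}^{-1}e_i .
$$
This holds on average over subjects, after a small adjustment of the noise level and the sample size. The error bound does not depend on the cluster size.

Several tools are borrowed. Cross-fitting goes back to Schick (1986). Adapting to data while hiding signs is the idea behind the masking of Lei and Fithian (2018). We use a weighted form of McKean's (1966) formula for the derivative of Fisher information along the heat flow. Decorrelating a posterior by a small perturbation is familiar from Montanari (2008) and Eldan (2020). Estimating a linear coefficient by averaging gradients is in the spirit of Härdle and Stoker (1989).

Section 2 describes the procedure and states the results. Section 3 compares selection rules in an example, and Section 4 discusses the limitations. The proofs are in the Appendix.

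## 2. Methodology

### 2.1 Model

A subject with $m\times p$ covariate matrix $X$ has response $y=X\beta+e$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\preceq$ for the Loewner order. Let $n$ be the budget of subjects, and put
$$
d=d_0n^{-1/2},\qquad k=\lceil n^{3/4}\rceil,\qquad \varepsilon=n^{-1/2}.
$$
The aim is a confidence ball for $\beta$ of radius $d$. The number $p$ and the positive constants $d_0,\kappa,c$ are fixed. Everything else, including $m$, may depend on $n$ in any way.

**(C1)** The errors of different subjects are independent $N(0,\Sigma)$, where $\Sigma\in\mathcal S=\{\Sigma: I\preceq\Sigma\preceq\kappa I\}$.

**(C2)** The pool is finite and has at least $2n$ subjects. Their covariate matrices are known and non-random, with $\|X\|\le1$.

**(C3)** A pilot sample of $k$ further subjects is available, for which $\sum X^TX\succeq ckI$.

If $V_0\preceq\Sigma\preceq\kappa V_0$ for a known $V_0$, such as an exchangeable matrix, the conditions can be imposed after multiplying the data by $V_0^{-1/2}$.

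A *procedure* $\mathcal P$ recruits subjects from the pool one at a time without replacement, stops after $N^\circ\le n$ of them, and reports a centre $T$. Each decision may depend on the whole pool, on all earlier responses and on independent randomization. Subjects are numbered in order of recruitment.

### 2.2 Sequential method for GEE with blinded residuals

Let $\tilde\beta$ be the least squares estimate from the pilot. When subject $i$ is recruited, draw a fair sign $\sigma_i$ and form the *blinded residual*
$$
r_i=\sigma_i(y_i-X_i\tilde\beta).
$$
Let $U$ denote randomization independent of the errors and signs. Divide the indices into consecutive blocks of length $k$. Let $F(i)=\{i,\dots,k\lceil i/k\rceil\}$ consist of $i$ and the rest of its block.

A *blinded GEE procedure* has three properties.

1. Its recruitment decisions and its stopping time $N\le2n$ depend only on $U$ and the blinded residuals seen so far.
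2. At stage $t$, the working covariance $V_{it}\succeq I$ of subject $i$ is a function of $U$ and $\{r_l:l\le t,\ l\notin F(i)\}$.
3. Its estimate $\hat\beta$ solves $\sum_{i\le N}X_i^TV_{iN}^{-1}(y_i-X_i\beta)=0$.

The two factors of the sandwich are
$$
H_t=\sum_{i\le t}X_i^TV_{it}^{-1}X_i,\qquad M_t=\sum_{i\le t}X_i^TV_{it}^{-1}r_ir_i^TV_{it}^{-1}X_i .
$$
Let $\gamma(A)$ be the probability that a $N(0,A)$ vector has norm at most $d$. Put $\gamma(H^{-1})=0$ when $H$ is singular.

For notational purposes, recruitment continues after stopping, in the order in which the pool is listed, up to $2n$ subjects. The *reference law* $Q_\Sigma$ is the law of $(U,r_1,\dots,r_{2n})$ under which the $r_i$ are independent $N(0,\Sigma)$ and independent of $U$. It does not involve $\beta$.

**Lemma 1.** *Assume (C1)–(C3), and fix $\delta>0$. The following hold as $n\to\infty$, uniformly over $m$, the pool, $\beta\in\mathbb R^p$, $\Sigma\in\mathcal S$ and all blinded GEE procedures.*

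*(i) The total variation distance between the law of $(U,r_1,\dots,r_{2n})$ and $Q_\Sigma$ tends to zero.*

*(ii) On the event $H_N\succeq\delta nI$,*
$$
\mathrm{pr}\bigl(\|\hat\beta-\beta\|\le d\mid\tilde\beta,U,r_1,\dots,r_{2n}\bigr)=\gamma(H_N^{-1}M_NH_N^{-1})+o_p(1).
$$

For example, one may stop as soon as $H_t\succeq\delta nI$ and $\gamma(H_t^{-1}M_tH_t^{-1})\ge1-\alpha$. The probability of stopping by this rule and missing $\beta$ is at most $\alpha+o(1)$. Neither the design nor the working covariances need converge.

### 2.3 Posterior mean as working covariance

A procedure can do arbitrarily well at one value of $\beta$ by guessing it. As in local asymptotic theory (Hájek, 1972), we therefore assess a competitor near the parameter of interest. Given $\beta_0\in\mathbb R^p$ and $L>0$, let $\overline{\mathrm{pr}}_\Sigma$ and $\bar E_\Sigma$ refer to running $\mathcal P$ when
$$
\beta\sim N(\beta_0,L^2I/n),\qquad \operatorname{cov}(e_i)=\Sigma+\varepsilon I. \tag{1}
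$$

Fix a tolerance $\eta\in(0,1)$ and put $\ell=\lceil\eta n/2\rceil$. For a prior $\pi$ on $\mathcal S$, a number $s\in[0,\varepsilon]$ and an offset $\tau\in\{1,\dots,\ell\}$, define a blinded GEE procedure $\mathcal P(\pi,s,\tau)$ as follows.

- The randomization $U$ consists of that of $\mathcal P$, a draw $\beta^*\sim N(\beta_0,L^2I/n)$, and independent standard Brownian motions $W_i$ in $\mathbb R^m$.
- Recruit the subjects that $\mathcal P$ requests, passing it the artificial responses $X_i\beta^*+r_i+W_i(\varepsilon)$.
- When $\mathcal P$ stops at $N^\circ$, continue in the listed order to the first $N\ge N^\circ$ in the grid $\{\tau,\tau+\ell,\tau+2\ell,\dots\}$.
- Use the working covariances
$$
V_{it}=E_\pi\{\Sigma+sI\mid r_l+W_l(s):\ l\le t,\ l\notin F(i)\}. \tag{2}
$$

Here and below, $E_\pi$ refers to drawing $\Sigma$ from $\pi$ and then sampling from $Q_\Sigma$.

**Theorem 1.** *Assume (C1)–(C3). There are $L$ and $n_0$, depending only on $(\eta,p,d_0,\kappa,c)$, with the following property. For $n\ge n_0$ and every $\beta_0$, procedure $\mathcal P$ and prior $\pi$, there are $s$ and $\tau$ such that $\mathcal P(\pi,s,\tau)$ satisfies*
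$$
\int\overline{\mathrm{pr}}_\Sigma(\|T-\beta\|\le d)\,d\pi\le E_\pi\gamma(H_N^{-1})+\eta \tag{3}
$$
*and, for every $\beta\in\mathbb R^p$,*
$$
\int\mathrm{pr}_{\beta,\Sigma}(\|\hat\beta-\beta\|\le d)\,d\pi\ge E_\pi\gamma(H_N^{-1})-\eta. \tag{4}
$$

Inequality (3) says that $\sum X_i^TV_{iN}^{-1}X_i$ is all the information that any estimator can extract from the selected subjects. Inequality (4) says that GEE extracts it. The matrices (2) may remain far from $\Sigma$.

### 2.4 Optimality at every covariance matrix

The prior can be removed from the comparison.

**Theorem 2.** *Assume (C1)–(C3), and let $\eta\in(0,1)$. There are $L$ and $n_0$, depending only on $(\eta,p,d_0,\kappa,c)$, with the following property. For $n\ge n_0$ and every $\beta_0$ and procedure $\mathcal P$, there is a single blinded GEE procedure such that, for all $\beta\in\mathbb R^p$ and all $\Sigma\in\mathcal S$,*
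$$
\mathrm{pr}_{\beta,\Sigma}(\|\hat\beta-\beta\|\le d)\ge\overline{\mathrm{pr}}_\Sigma(\|T-\beta\|\le d)-\eta,
\qquad
E_{\beta,\Sigma}(N+k)\le\bar E_\Sigma N^\circ+\eta n .
$$
*The right-hand sides are computed under (1), and $N+k$ includes the pilot.*

To apply the theorem, take any covariance model $\mathcal C\subset\mathcal S$, for instance a banded, stationary, sparse or unstructured one. Suppose that, for every $\beta$ and $\Sigma\in\mathcal C$, some procedure has coverage at least $1-\alpha$ and expected sample size at most $\nu(\Sigma)$ at covariance $\Sigma+\varepsilon I$. Then a GEE procedure has coverage at least $1-\alpha-o(1)$ and expected sample size at most $\nu(\Sigma)+o(d^{-2})$, uniformly on $\mathcal C$.

The budget is not a real restriction. A procedure with expected sample size $O(d^{-2})$ can be truncated at $n=d_0^2/d^2$. By Markov's inequality, the loss of coverage is arbitrarily small when $d_0$ is large.

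**Remark 1.** Variable selection can be included. For each set $S$ of variables, apply Theorem 2 in the submodel $S$ to any procedure that is told $S$. Then run the GEE procedure belonging to $\hat S=\{j:|\tilde\beta_j|>n^{-1/4}\}$. If all nonzero coefficients exceed $2n^{-1/4}$ in absolute value, then $\hat S$ is the true set with probability $1-O(n^{-1/4})$, because $E\|\tilde\beta-\beta\|^2=O(1/k)$. For such $\beta$, both conclusions hold, up to $o(1)$ and $o(n)$, against the competitor that knows the effective variables.

### Look-ahead sequential D-criterion

Theorem 1 turns subject selection into a problem that does not involve $\beta$. Let $p=1$, and suppose that the pool consists of $2n$ copies of each vector in a finite set $\mathcal X$. Put
$$
\bar\Sigma_t=E_\pi(\Sigma\mid r_1,\dots,r_t),\qquad
A_{it}=E_\pi(\bar\Sigma_t^{-1}\mid r_1,\dots,r_{i-1}),\qquad
\rho(t)=\sum_{i\le t}E_\pi\max_{x\in\mathcal X}x^TA_{it}x .
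$$

The *plug-in rule* chooses $X_i$ to maximize $x^T\bar\Sigma_{i-1}^{-1}x$. This is the modified D-criterion of Chen, Wang and Chang (2019), with the posterior mean replacing their sample matrix, which is singular until $m$ subjects have been recruited.

The *look-ahead rule* with horizon $t$ maximizes $x^TA_{it}x$ instead. It uses a forecast of the weights that will be available at the end of the study.

Let $\Psi$ be the $\chi^2_1$ distribution function.

**Theorem 3.** *In this setting, assume (C1)–(C3) and let $t\le n$.*

*(i) With $L$ and $n\ge n_0$ as in Theorem 1, every procedure with $N^\circ\le t$ satisfies*
$$
\int\overline{\mathrm{pr}}_\Sigma(|T-\beta|\le d)\,d\pi\le\Psi\{d^2\rho(t+\ell)\}+\eta .
$$

*(ii) Recruit $t$ subjects by the look-ahead rule and then any $k$ more, and use (2) with $s=0$. Then $E_\pi M_N=E_\pi H_N\ge\rho(t)$. If, in addition, the variances of $H_N/n$ and $M_N/n$ under $E_\pi$ tend to zero, the $\pi$-average coverage is at least $\Psi\{d^2\rho(t)\}-o(1)$.*

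*(iii) The plug-in rule, with the same working covariances, satisfies $E_\pi H_{2t}\ge\rho(t)$.*

## 3. An Example

The following example shows that the factor two in Theorem 3(iii) is sharp. It also shows that selection from the covariates alone can lose an arbitrarily large factor when $\kappa$ is large.

Fix an integer $K\ge2$. Let $n=Kn_1$, $q=\lceil(K+1)^{n_1/2}\rceil$ and $m=K+q$. The types $x_1,\dots,x_K$ are the first $K$ coordinate vectors. The prior draws $j^*\in\{1,\dots,K\}$ and $l^*\in\{1,\dots,q\}$ independently and uniformly.

The last $q$ error coordinates $u_1,\dots,u_q$ are independent standard normal. Coordinate $j^*$ equals $K^{1/2}u_{l^*}$ plus an independent standard normal. The other $K-1$ coordinates are independent $N(0,K)$. Multiplying $\Sigma$ and $d^2$ by $K+2$ gives (C1) with $\kappa=(K+2)^2$, and we omit this common factor. Choose $d$ so that $\Psi(d^2n_1)=1-\alpha$. The information required is then $n_1$.

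Let $t/n_1\to\theta>0$. The sample variances identify $j^*$. Given $j^*$, the posterior probability of $l$ is $\omega_l=Z_l/\sum_{l'}Z_{l'}$. Here $Z_l$ is the likelihood ratio of $l^*=l$ against independent coordinates with the same variances. The law of large numbers gives $Z_{l^*}=q^{\theta+o_p(1)}$.

If $\theta>1$, then $E\sum_{l\ne l^*}Z_l=q-1$ implies $\omega_{l^*}\to1$ in probability. Hence $\bar\Sigma_t-\Sigma\to0$ in operator norm.

If $\theta<1$, then $E(1/\sum_lZ_l)=1/q$ implies $\omega_{l^*}\to0$ in probability. Hence $E\sum_l\omega_l^2=E\omega_{l^*}\to0$, and the off-diagonal part of $\bar\Sigma_t$ vanishes in operator norm.

It follows that, in probability,
$$
x_j^T\bar\Sigma_t^{-1}x_j\to
\begin{cases}
1/K,&j\ne j^*,\ \theta\ne1,\\
1/(K+1),&j=j^*,\ \theta<1,\\
1,&j=j^*,\ \theta>1.
\end{cases}
$$
Even with $\Sigma$ known, a subject carries information $1$ if its type is $j^*$ and $1/K$ otherwise. The three kinds of rule therefore behave as follows.

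- **Look-ahead.** With any horizon $\theta n_1$, $\theta>1$, all but $o_p(n)$ recruits have type $j^*$. Both $H_N$ and $M_N$ equal $\theta n_1+o_p(n)$. Thus $\{1+o(1)\}n_1$ subjects suffice, which is optimal because $\rho(t)\le t$.
- **Plug-in.** All but $o_p(n)$ of the first $n_1$ recruits have other types, since $j^*$ looks worst until $l^*$ is learned. Reaching information $n_1$ takes $\{2-1/K+o(1)\}n_1$ subjects.
- **Selection that ignores the responses.** The expected information per subject is below $2/K$. Reaching expected information $n_1$ takes at least $Kn_1/2$ subjects.

## 4. Discussion

In the model studied here, the optimality of GEE does not depend on estimating the covariance well. Whatever a competitor gains from a covariance model, from nonlinear use of residuals, or from adaptive recruitment and stopping, a cross-fitted GEE procedure can gain too, in the local sense of Theorem 2. The design criterion does change: it should contain a forecast of the final weights.

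The results have limits. Both the coverage statement and the optimality statement use Gaussian errors, a linear link and a covariance common to all subjects. The GEE procedure of Theorem 2 is built from its competitor by a minimax argument, and no claim is made about its computational cost. The perturbation $n^{-1/2}I$ in (1) vanishes in operator norm, but it is statistically detectable when $m$ is large. We do not know whether it can be removed.

## Appendix

### Technical details

All limits are proved along arbitrary sequences of cluster sizes, pools, parameters, priors and procedures. They are therefore uniform in these quantities.

**Lemma 2.** *Let $I\preceq\Sigma\preceq(\kappa+1)I$. Under $Q_\Sigma$, every blinded GEE procedure satisfies*
$$
\max_{t\le2n}\Bigl\|\sum_{i\le t}X_i^TV_{it}^{-1}r_ir_i^T\Sigma^{-1}X_i-H_t\Bigr\|=O_p(n^{3/4}),\qquad\max_{t\le2n}\|M_t\|=O_p(n).
$$

*Proof.* Fix $t$ and a block. Condition on $U$ and on the residuals after that block. For $i$ in the block, $X_i$ and $V_{it}$ are then functions of $r_1,\dots,r_{i-1}$. Given these, $X_i^TV_{it}^{-1}r_i$ and $X_i^T\Sigma^{-1}r_i$ are centred Gaussian vectors with bounded covariances and cross-covariance $X_i^TV_{it}^{-1}X_i$.

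The centred terms within a block are therefore martingale differences with bounded eighth moments. By Burkholder's inequality, their sum has $L^8$ norm $O(k^{1/2})$. Summing over blocks gives $O(n/k^{1/2})=O(n^{5/8})$. The maximum over $t$ costs a factor $(2n)^{1/8}$. The same argument applies to $M_t$, whose terms have bounded conditional means. ∎

**Proof of Lemma 1.** Put $b=\beta-\tilde\beta$. By (C1) and (C3), $E\|b\|^2\le\kappa p/(ck)$. We may therefore condition on the pilot and assume $\|b\|=O(n^{-3/8})$. Let
$$
\theta_i=b^TX_i^T\Sigma^{-1}r_i,\qquad v_i=b^TX_i^T\Sigma^{-1}X_ib\le\|b\|^2 .
$$
Given the past, $y_i-X_i\tilde\beta$ is $N(X_ib,\Sigma)$. So the joint density of the pairs $(r_i,\sigma_i)$, relative to $Q_\Sigma$ and independent fair signs, is $\prod_i\exp(\sigma_i\theta_i-v_i/2)$. The quantities $\theta_i$ and $v_i$ are functions of $U$ and the blinded residuals only.

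Averaging over the signs gives the density $\prod_ie^{-v_i/2}\cosh\theta_i$. Under $Q_\Sigma$, its $i$th factor has conditional second moment $\cosh v_i\le\exp(\|b\|^4/2)$. Its second moment is thus at most $\exp(n\|b\|^4)\to1$. This proves (i), and allows probability bounds to be computed under $Q_\Sigma$.

The same density shows that, given $U$ and all the $r_i$, the signs are independent with means $\tanh\theta_i$. With $\xi_{it}=X_i^TV_{it}^{-1}r_i$, we have
$$
H_N(\hat\beta-\beta)=\sum_{i\le N}\sigma_i\xi_{iN}-H_Nb. \tag{5}
$$
Gaussian tail bounds give
$$
\max_{i,t}\|\xi_{it}\|=O_p(\log^{1/2}n),\qquad \max_i|\theta_i|=O_p(\|b\|\log^{1/2}n).
$$
By Lemma 2 and $|\tanh\theta-\theta|\le|\theta|^3$, the conditional mean of (5) is
$$
O_p(n^{3/4}\|b\|+n\|b\|^3\log^2n)=o_p(n^{1/2}).
$$
Its conditional covariance is $M_N+o_p(n)$, and its summands are uniformly $o_p(n^{1/2})$.

On the stated event, $nH_N^{-1}$ is bounded and $M_N/n=O_p(1)$. Every centred Gaussian law gives probability zero to the sphere of radius $d_0$. The Lindeberg theorem, applied along subsequences on which these two matrices converge, now gives (ii). ∎

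The next two lemmas concern $\mathcal P(\pi,s,\tau)$ under $E_\pi$, and we drop the subscript. Under this law, $\beta^*$ and the artificial responses follow (1) exactly. The sequence $X_1,\dots,X_{2n}$ depends on neither $s$ nor $\tau$.

For given $s$, write
$$
e_i=r_i+W_i(s),\qquad z_i=W_i(\varepsilon)-W_i(s),\qquad\Omega=(\Sigma+sI)^{-1}.
$$
Let $U'$ consist of $\beta^*$, the randomization of $\mathcal P$ and all the $z_i$. It is independent of $(\Sigma,e_1,e_2,\dots)$, and $X_i$ is a function of $(U',e_1,\dots,e_{i-1})$. Put $\mathcal G_t=\sigma(U',e_1,\dots,e_t)$.

Let $f_{ts}$ be the marginal density of $(e_1,\dots,e_t)$. Let $\psi_i$ and $J_{li}$ be the blocks of the gradient and the Hessian of $-\log f_{ts}$. Differentiation under the integral gives
$$
\psi_i=E(\Omega\mid\mathcal G_t)e_i,\qquad
J_{li}=1_{\{l=i\}}E(\Omega\mid\mathcal G_t)-\operatorname{cov}(\Omega e_l,\Omega e_i\mid\mathcal G_t). \tag{6}
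$$
For $i\le t$, define the known-covariance score, the Bayes score and the GEE score by
$$
a_i=X_i^T\Omega e_i,\qquad \bar a_i=E(a_i\mid\mathcal G_t)=X_i^T\psi_i,\qquad \hat a_i=X_i^TV_{it}^{-1}e_i .
$$
Finally, put
$$
g_i(t,s)=E\|\bar a_i\|^2,\qquad h_i(t,s)=\sum_{l\le t}E\|J_{li}X_i\|^2,
$$
$$
R(t,s)=\frac1n\sum_{i\le t}\Bigl\{E\|\hat a_i-\bar a_i\|^2+\frac{h_i(t,s)}n\Bigr\}.
$$
The function $g_i$ increases in $t$, and $g_i\le E\|a_i\|^2\le1$.

**Lemma 3.** *There are $s$ and $\tau$ such that the sum of $R(t,s)$ over the grid points $t\le2n$ is $O(n^{-1/4})$. The constant depends only on $\eta$ and $\kappa$.*

*Proof.* *Step 1: the Hessian is moderate for most $s$.* The density $f_{ts}$ and its gradient solve the heat equation in $s$. The product rule then gives
$$
(\partial_s-\tfrac12\Delta)(f_{ts}\psi_i\psi_i^T)=-f_{ts}\sum_lJ_{li}^TJ_{li}.
$$
These functions are smooth with Gaussian tails, by (C1). Writing $P_s$ for convolution with $N(0,sI)$, Duhamel's formula yields
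$$
\int_0^\varepsilon P_{\varepsilon-s}\Bigl(f_{ts}\sum_lJ_{li}^TJ_{li}\Bigr)ds
=P_\varepsilon\bigl(f_{ts}\psi_i\psi_i^T|_{s=0}\bigr)-f_{ts}\psi_i\psi_i^T|_{s=\varepsilon}.
$$
Let $Y=(r_l+W_l(\varepsilon))_{l\le t}$. Multiply this identity by the bounded matrix $E(X_iX_i^T\mid Y=y)$, take traces and integrate over $y$. For each $s$, $X_i$ is conditionally independent of $(e_1,\dots,e_t)$ given $Y$. Hence
$$
\int_0^\varepsilon h_i(t,s)\,ds=g_i(t,0)-g_i(t,\varepsilon)\le1. \tag{7}
$$

*Step 2: the GEE score is the best linear score.* Let $\mathcal A_i$ be generated by $U'$ and $\{e_l:l\le t,\ l\notin F(i)\}$. For a square-integrable, $\mathcal A_i$-measurable $m\times p$ matrix $D$,
$$
E\|a_i-D^Te_i\|^2=E\operatorname{tr}(X_i^T\Omega X_i-2D^TX_i+D^TV_{it}D).
$$
This is minimized by $D=V_{it}^{-1}X_i$. Since $\hat a_i$ is $\mathcal G_t$-measurable, Pythagoras' theorem gives, for every such $D$,
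$$
E\|\hat a_i-\bar a_i\|^2\le E\|a_i-D^Te_i\|^2-E\|a_i\|^2+g_i(t,s). \tag{8}
$$
Taking $D=0$ shows that the left-hand side is at most one.

*Step 3: a good linear score can be learned.* Suppose $t'=t-2k\ge i$. At least $t'-i+k$ indices $l\le t$ come after the block of $i$. Among them choose disjoint sets $I_1$ and $I_2$ of sizes $t'-i$ and $k$. Using the score function for sample size $t'$, define
$$
\phi(y)=X_i^T\psi_i\bigl(e_1,\dots,e_{i-1},y,(e_l)_{l\in I_1}\bigr).
$$
The errors after $i$ are exchangeable and do not affect $X_i$. Therefore
$$
E\|a_i-\phi(e_i)\|^2=E\|a_i\|^2-g_i(t',s),\qquad E\|\nabla\phi(e_i)\|^2\le h_i(t',s).
$$

Condition on $\Sigma$, $U'$ and the errors that define $\phi$. The vectors $e_i$ and $e_l$, $l\in I_2$, are then independent $N(0,\Sigma+sI)$. Let $D_0$ be the conditional mean of the $m\times p$ matrix $\nabla\phi(e_i)$.

By Gaussian integration by parts, the conditional mean of $e_i\phi(e_i)^T$ is $(\Sigma+sI)D_0$. Thus $D_0^Te_i$ is the orthogonal projection of $\phi(e_i)$ on the linear functions of $e_i$. Since $a_i$ is itself linear in $e_i$,
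$$
E\|a_i-D_0^Te_i\|^2\le E\|a_i-\phi(e_i)\|^2 .
$$

The matrix $D=k^{-1}\sum_{l\in I_2}\nabla\phi(e_l)$ is $\mathcal A_i$-measurable. Under the same conditioning, it has mean $D_0$ and is independent of $e_i$. Replacing $D_0$ by $D$ therefore adds at most $(\kappa+1)h_i(t',s)/k$ to the mean squared error. By (8),
$$
E\|\hat a_i-\bar a_i\|^2\le g_i(t,s)-g_i(t-2k,s)+\frac{\kappa+1}{k}h_i(t-2k,s). \tag{9}
$$

*Step 4: averaging.* Fix $i$ and sum over $i\le t\le2n$. The values $t<i+2k$ contribute at most $2k$ to the sum of $E\|\hat a_i-\bar a_i\|^2$. The differences in (9) telescope to at most $2k$. Using (7) for the terms in $h_i$, we obtain
$$
\frac1\varepsilon\int_0^\varepsilon\sum_{t\le2n}R(t,s)\,ds=O\Bigl(k+\frac n{k\varepsilon}+\frac1\varepsilon\Bigr)=O(n^{3/4}).
$$
The $\ell$ grids partition $\{1,\dots,2n\}$, and $\ell\ge\eta n/2$. Some pair $(s,\tau)$ therefore has the stated property. ∎

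From now on, $s$ and $\tau$ are as in Lemma 3. The grid has a bounded number of points below $2n$, so any $o_p(1)$ statement proved at each grid point also holds at $N$. For $w\in\mathbb R^p$, put
$$
S_t=n^{-1/2}\sum_{i\le t}\bar a_i,\qquad
\Lambda_t(w)=\frac{f_{ts}(e_1-n^{-1/2}X_1w,\dots,e_t-n^{-1/2}X_tw)}{f_{ts}(e_1,\dots,e_t)}.
$$
Given $\Sigma$, the $a_i$ are martingale differences, so $E\|S_t\|^2\le2$.

**Lemma 4.** *At each grid point $t\le2n$, $M_t=H_t+o_p(n)$. Moreover, for each fixed $w$,*
$$
\Lambda_t(w)=\exp\{w^TS_t-w^TH_tw/(2n)\}+o_p(1),
$$
*with $E\{\Lambda_t(w)\mid\beta^*\}=1$ and $E\Lambda_t(w)^2\le\exp(2\|w\|^2)$.*

*Proof.* Put
$$
\alpha_i=n^{-1/2}w^Ta_i,\quad\bar\alpha_i=n^{-1/2}w^T\bar a_i,\quad\zeta_i=\alpha_i-\bar\alpha_i,\quad v_i=w^TX_i^T\Omega X_iw/n .
$$
All sums and products run over $i\le t$. We have $\Lambda_t(w)=E(\Lambda^*\mid\mathcal G_t)$, where $\Lambda^*=\exp\sum(\alpha_i-v_i/2)$.

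Given $\Sigma$ and $\mathcal G_{i-1}$, the variable $\alpha_i$ is $N(0,v_i)$ with $v_i\le\|w\|^2/n$. This proves the two moment statements for $\Lambda^*$, and hence for $\Lambda_t(w)$. It also gives
$$
\sum\alpha_i^2=\sum v_i+o_p(1),\qquad\sum E\zeta_i^4=O(1/n). \tag{10}
$$

*Step 1: posterior decorrelation.* Let $C$ be the conditional covariance matrix of $(\alpha_1,\dots,\alpha_t)$ given $\mathcal G_t$. By (6) and Lemma 3,
$$
E\|C\|^2\le\frac{2\|w\|^4}{n^2}\sum\{1+h_i(t,s)\}\to0 .
$$
Let $\Sigma'$ be a conditionally independent copy of $\Sigma$ given $\mathcal G_t$. A prime denotes a quantity computed with $\Sigma'$ in place of $\Sigma$. Given $\mathcal G_t$, the second moment of $\sum\zeta_i\zeta_i'$ is $\|C\|^2$, and that of $\sum\zeta_i\bar\alpha_i$ is at most $\|C\|\sum\bar\alpha_i^2$. Therefore
$$
\sum\zeta_i\zeta_i'=o_p(1),\qquad\sum\zeta_i\bar\alpha_i=o_p(1),\qquad\sum v_i=\sum\bar\alpha_i^2+\sum\zeta_i^2+o_p(1). \tag{11}
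$$

*Step 2: the information.* Apply in turn (11), Lemma 3 with the Cauchy–Schwarz inequality, and Lemma 2 with $(U',e_i,\Sigma+sI)$ in place of $(U,r_i,\Sigma)$. This gives
$$
\sum\bar\alpha_i^2=\sum\bar\alpha_i\alpha_i+o_p(1)=\frac1n\sum(w^T\hat a_i)(w^Ta_i)+o_p(1)=\frac{w^TH_tw}n+o_p(1). \tag{12}
$$
Also, $\hat a_i-X_i^TV_{it}^{-1}r_i=X_i^TV_{it}^{-1}W_i(s)$ has mean square at most $\varepsilon$. Together with Lemma 3, this gives $w^TM_tw/n=\sum\bar\alpha_i^2+o_p(1)$. Since $w$ is arbitrary and both matrices are symmetric, $M_t=H_t+o_p(n)$.

*Step 3: a martingale in the signs.* Let $\mathcal H_i$ be generated by $\Sigma$, $\Sigma'$, $U'$, the matrices $e_le_l^T$ for $l\le t$, and $e_1,\dots,e_i$. The posterior of $\Sigma$ given $\mathcal G_t$ depends only on these matrices. Given $\mathcal H_{i-1}$, the vector $e_i$ is therefore equally likely to take two opposite values.

By (6), $\zeta_i$ and $\zeta_i'$ change sign with $e_i$. They have conditional mean zero, while $|\zeta_i|$, $|\zeta_i'|$ and $\zeta_i\zeta_i'$ are $\mathcal H_{i-1}$-measurable.

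Put $B=2\|w\|^2+1$ and
$$
\tilde\zeta_i=\zeta_i\,1\Bigl\{|\zeta_i|\le n^{-1/8},\ \sum_{l\le i}\zeta_l^2\le B\Bigr\},\qquad
\Xi=\prod(1+\tilde\zeta_i),\qquad\Pi=\prod(1+\tilde\zeta_i\tilde\zeta_i').
$$
The truncation is predictable. By (10) and (11), it changes no term with probability tending to one. Since $\sum\tilde\zeta_i^2\le B$, successive conditioning gives
$$
E\Xi=1,\qquad E\Xi^4\le e^{7B},\qquad E(\Xi\Xi'/\Pi)=1 .
$$
For large $n$ we have $\Pi\ge e^{-2B}$, and (11) gives $\Pi\to1$ in probability. Hence $E(\Xi\Xi')\to1$. This is the second moment of $E(\Xi\mid\mathcal G_t)$, whose mean is one. So $E(\Xi\mid\mathcal G_t)\to1$ in $L^2$.

Let $\bar\Lambda=\exp\sum(\bar\alpha_i-\bar\alpha_i^2/2)$. It is $\mathcal G_t$-measurable and $O_p(1)$. Expanding $\log\Xi$ and using (11) gives $\Lambda^*=\bar\Lambda\,\Xi+o_p(1)$.

Both $\Lambda^*$ and $\Xi$ are bounded in $L^2$. The difference $\Lambda^*-\bar\Lambda\,\Xi$ therefore tends to zero in $L^1$ on the event where $\bar\Lambda$ is below any fixed constant. Conditioning on $\mathcal G_t$ gives $\Lambda_t(w)=\bar\Lambda+o_p(1)$. Now use (12). ∎

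**Proof of Theorem 1.** For positive semidefinite $A$, put $G(A)=\gamma\{(nA)^{-1}\}$. This function does not depend on $n$. It is continuous, including at singular matrices, because $G(A)\le\Psi\{d_0^2\lambda_{\min}(A)\}$. Choose $L$ and $\delta$ so that, for $0\preceq A\preceq2I$,
$$
G(A+L^{-2}I)\le G(A)+\eta/8,\qquad G(A)\le\eta/8\ \text{ if }\lambda_{\min}(A)<\delta .
$$
Note that $H_N/n\preceq2I$.

Consider an observer who sees the randomization of $\mathcal P$, all the $z_i$, and the vectors $X_i\beta^*+e_i$ for $i\le N$. This observer can reconstruct $T$. Recruitment and stopping are functions of these observations, so they do not affect the likelihood.

In the coordinate $w=n^{1/2}(\beta-\beta^*)$, the observer's posterior density for the coefficient is proportional to $\lambda(w)\Lambda_N(w)$, where
$$
\lambda(w)=\exp\{-\|w+n^{1/2}(\beta^*-\beta_0)\|^2/(2L^2)\}.
$$
Let $\Lambda_t^\circ(w)$ be the exponential in Lemma 4. We claim that, at each grid point,
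$$
\int\lambda(w)\,|\Lambda_t(w)-\Lambda_t^\circ(w)|\,dw=o_p(1).
$$
On a bounded set of $w$, this follows from Lemma 4, its $L^2$ bound and dominated convergence, after restricting to an event on which $\|S_t\|$ is bounded. The integral outside a large ball is small in probability, because $E\{\Lambda_t(w)\mid\beta^*\}=1$, $\Lambda_t^\circ(w)\le\exp(\|w\|\|S_t\|)$ and $\lambda$ has Gaussian tails. This proves the claim.

The integral $\int\lambda\Lambda_t^\circ$ is bounded away from zero in probability. So the posterior is within $o_p(1)$, in total variation, of a Gaussian law with precision $H_N/n+L^{-2}I$.

Among balls of a given radius, a Gaussian law gives most mass to the one centred at its mean (Anderson, 1955). The posterior probability of the ball reported by $\mathcal P$ is thus at most $G(H_N/n+L^{-2}I)+o_p(1)$. Write $c_0(\Sigma)=\overline{\mathrm{pr}}_\Sigma(\|T-\beta\|\le d)$. Taking expectations gives
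$$
\int c_0\,d\pi\le E_\pi G(H_N/n)+\eta/8+o(1), \tag{13}
$$
which proves (3).

Next let
$$
c_1(\Sigma)=E_{Q_\Sigma}\bigl[\gamma(H_N^{-1}M_NH_N^{-1})\,1\{H_N\succeq\delta nI\}\bigr].
$$
Since $M_N=H_N+o_p(n)$ under $E_\pi$,
$$
\int c_1\,d\pi\ge E_\pi G(H_N/n)-\eta/8-o(1). \tag{14}
$$
By Lemma 1, uniformly in $\beta$, $\Sigma$ and the blinded GEE procedure,
$$
\mathrm{pr}_{\beta,\Sigma}(\|\hat\beta-\beta\|\le d)\ge c_1(\Sigma)-o(1). \tag{15}
$$
Together, (14) and (15) prove (4). ∎

**Proof of Theorem 2.** Fix a large $n$. By (13) and (14), for every prior $\pi$ some procedure $\mathcal P(\pi,s,\tau)$ satisfies $\int(c_1-c_0)\,d\pi\ge-\eta/3$.

Each of $c_0$ and $c_1$ is the $Q_\Sigma$-expectation of a $[0,1]$-valued function that does not depend on $\Sigma$. The set $\mathcal S$ is compact, and $\Sigma\mapsto Q_\Sigma$ is continuous in total variation. So there is a finite set $\mathcal S_0\subset\mathcal S$ such that every $Q_\Sigma$ is within $\eta/12$ of some $Q_{\Sigma_0}$ with $\Sigma_0\in\mathcal S_0$.

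Apply the minimax theorem to the bounded payoffs $c_1-c_0$ on the finite set $\mathcal S_0$. It gives a finite mixture of the procedures $\mathcal P(\pi,s,\tau)$ with $c_1-c_0\ge-\eta/2$ on $\mathcal S_0$. Hence $c_1-c_0\ge-2\eta/3$ on all of $\mathcal S$. Including the mixing variable in $U$ makes this mixture a blinded GEE procedure. The coverage statement now follows from (15).

Every component of the mixture has $N\le N^\circ+\ell$. Under $Q_\Sigma$, the simulated stopping time $N^\circ$ has its law under (1). Lemma 1(i) therefore gives
$$
E_{\beta,\Sigma}(N+k)\le\bar E_\Sigma N^\circ+\ell+k+o(n)\le\bar E_\Sigma N^\circ+\eta n
$$
for large $n$. ∎

**Proof of Theorem 3.** The map $V\mapsto x^TV^{-1}x$ is convex and decreasing. So, by Jensen's inequality, $E[X^T\{E(\Sigma\mid\mathcal A)\}^{-1}X]$ increases with the $\sigma$-field $\mathcal A$, provided that $X$ is $\mathcal A$-measurable. We use this in each part.

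(i) By recruiting further subjects, we may assume $N^\circ=t$. Then $N\le t+\ell$ is non-random. We have $V_{iN}\succeq E(\Sigma\mid\mathcal A_i)$.

Enlarge $\mathcal A_i$ to the $\sigma$-field generated by $U$, the residuals $\{r_l:l\le N,\ l\notin F(i)\}$, and enough fresh residuals to make $t+\ell$ in all. Since $X_i$ depends only on $U$ and $r_1,\dots,r_{i-1}$, exchangeability gives
$$
E_\pi X_i^TV_{iN}^{-1}X_i\le E_\pi X_i^TA_{i,t+\ell}X_i .
$$
Hence $E_\pi H_N\le\rho(t+\ell)$. Now $\gamma(H_N^{-1})=\Psi(d^2H_N)$ and $\Psi$ is concave, so (3) gives the claim.

(ii) For $i\le t$, the matrix $V_{i,t+k}$ is the posterior mean given at least $t$ residuals, including the first $i-1$. Hence
$$
E_\pi X_i^TV_{i,t+k}^{-1}X_i\ge E_\pi X_i^TA_{it}X_i,
$$
and summing gives $E_\pi H_N\ge\rho(t)$.

The conditional mean of $r_ir_i^T$ given the residuals that define $V_{iN}$ is $V_{iN}$, so $E_\pi M_N=E_\pi H_N$. Under the variance condition, $H_N$ and $M_N$ both equal $E_\pi H_N+o_p(n)$. The coverage statement follows from Lemma 1 when $E_\pi H_N/n$ is bounded away from zero. It is trivial when this ratio tends to zero.

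(iii) For $t<i\le2t$, the plug-in rule satisfies
$$
E_\pi X_i^TV_{i,2t}^{-1}X_i\ge E_\pi\max_xx^T\bar\Sigma_{i-1}^{-1}x\ge E_\pi\max_xx^T\bar\Sigma_t^{-1}x\ge\rho(t)/t .
$$
Summing over these $i$ completes the proof. ∎
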